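\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Lip}{Lip}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\title{Lipschitz continuity of sparse super resolution\\ needs no matching of nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Hockmann and Kunis showed that a complex measure with well-separated atoms on the $d$-dimensional torus depends Lipschitz continuously, in the Wasserstein distance, on its low order trigonometric moments. We give a short and self-contained proof of this theorem, including its explicit constants. The main observation is that the values of a localising function already form a partial transport plan between the two node sets. Hence, the nodes need not be paired, and the Cauchy--Schwarz inequality finishes the proof. The same argument covers $d=1$, needs at most half of the original separation and gives a smaller Lipschitz constant.

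\medskip
\noindent\textit{Key words and phrases}: super resolution, Wasserstein metric, localising function, diagonal dominance.

\medskip
\noindent\textit{2020 AMS Mathematics Subject Classification}: 65T40, 42B05, 49Q22.

\section{Introduction}
An optical instrument transmits only the low frequencies of the point sources it observes. Sparse super resolution therefore asks for the \emph{nodes} $t\in Y\subset[0,1)^d$ and the \emph{weights} $c_t\in\C$ of a measure $\mu=\sum_{t\in Y}c_t\delta_t$, given its \emph{trigonometric moments}
\begin{align*}
 \hat\mu(k)=\sum_{t\in Y}c_t\,\e^{-2\pi\ii k\cdot t},\qquad k\in\mathcal{B}=\{k\in\Z^d:\|k\|_2\le N\}.
\end{align*}
The main theorem of Hockmann and Kunis \cite[Thm.\,3.18]{HK21} says that this task is globally stable. For $d\ge2$, two measures of unit mass, each with nodes at least $2\sqrt d/N$ apart, obey
\begin{align*}
 W_1(\mu_1,\mu_2)\le 2.3\,\|\hat\mu_1-\hat\mu_2\|_2
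\end{align*}
in the 1-Wasserstein distance, and a smaller explicit constant is available when there are few nodes.

Lower bounds for moments by means of \emph{localising functions} go back to Ingham \cite{Ingham} and to Beurling and Selberg (cf.\,\cite{Vaaler}); see \cite{Moitra,KMPO,KNS} for their use in super resolution. When two measures are compared, a node of the first may lie arbitrarily close to a node of the second. Diederichs \cite{Diederichs} handles this by splitting the nodes into close pairs and isolated points and by diagonalising one $2\times2$ matrix per pair. The proof in \cite{HK21} follows this route and then has to reassemble the pieces into a Wasserstein distance. Later work \cite{HK23,Hockmann} uses another minorant to relate the condition of the problem to the Rayleigh criterion.

Our proof does not split the nodes. We keep the localising function of \cite{HK21}, which is the construction of \cite{KMPO} applied to the Hann window, and change only its width. The new ingredient is a packing inequality: \emph{the translates of this function along a separated set sum to at most one, with a quadratic term to spare}. It holds because a probability density gives total mass at most one to disjoint cubes. As a result, the lower bound for the moments is a weighted sum of squares, and the integral of a Lipschitz function against $\mu_1-\mu_2$ can be expanded with the same weights. The sum of squares is the familiar one for a diagonally dominant matrix; row sums of kernel matrices were used for a single separated node set in \cite{KP}.

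Section~\ref{sec_prelim} fixes the notation and states the theorem of Hockmann and Kunis. In Section~\ref{sec_main}, we prove the stronger Theorem~\ref{Thm_main} and deduce their result from it. Apart from elementary facts on Fourier transforms and series, nothing is quoted in the proofs.

\section{Preliminaries and the known global result}\label{sec_prelim}
Throughout, $d$ and $N$ are positive integers, $\T^d=(\R/\Z)^d$, and $\|\hat\mu\|_2^2=\sum_{k\in\mathcal B}|\hat\mu(k)|^2$. The Fourier transform of a function $u$ on $\R^d$ is $\hat u(v)=\int u(x)\e^{-2\pi\ii v\cdot x}dx$.

\begin{Def}[Separated measures]
Let $\|x\|_{\T^d}=\min_{\ell\in\Z^d}\|x+\ell\|_\infty\in[0,\frac12]$. A finite set $Y\subset\T^d$ is \emph{$q$-separated} if $\|s-t\|_{\T^d}\ge q$ for all distinct $s,t\in Y$. We write $\mathcal M^d(q)$ for the set of measures $\sum_{t\in Y}c_t\delta_t$ with $q$-separated $Y$, $c_t\in\C\setminus\{0\}$ and $\sum_{t\in Y}c_t=1$.
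\end{Def}

\begin{Def}[Wasserstein distance]
For complex measures $\mu_1,\mu_2$ of unit mass on $\T^d$, let
\begin{align*}
 W_1(\mu_1,\mu_2)=\sup_{\Lip(f)\le1}\left|\int_{\T^d}f\,d(\mu_1-\mu_2)\right|,
\end{align*}
where $f:\T^d\to\R$ and the Lipschitz constant refers to $\|\cdot\|_{\T^d}$.
\end{Def}

\begin{Thm}[Global Lipschitz, {\cite[Thm.\,3.18]{HK21}}]\label{Thm_HK}
Let $d\ge2$ and let $\mu_1,\mu_2\in\mathcal M^d(2\sqrt d/N)$ have at most $M$ nodes each. Then
\begin{align*}
 W_1(\mu_1,\mu_2)\le\min(L,2.3)\,\|\hat\mu_1-\hat\mu_2\|_2,\qquad
 L=\sqrt{3M}\left(1+\frac3{\sqrt2}\right)\left(\frac23\right)^{\frac{d-1}2}\frac{d^{d/4}}{N^{d/2}}.
\end{align*}
Moreover, $L\le2.3$ whenever $M\le(N/(2\sqrt d))^d$.
\end{Thm}

\begin{Rem}
In \cite{HK21}, the theorem is phrased for the \emph{Prony-map} $\hat\mu\mapsto\mu$ as one chain of inequalities, and the bound $M\le(N/(2\sqrt d))^d$ enters in the last line of the proof. The measures there also have a minimal weight $c_{\min}$, which does not affect the estimate and is dropped here. Sampling on a larger set than $\mathcal B$, such as an $\ell^p$-ball with $p>2$, only increases the right hand side.
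\end{Rem}

\section{Main results}\label{sec_main}
We prove the following theorem, which treats all dimensions at once.

\begin{Thm}[Global Lipschitz under weaker separation]\label{Thm_main}
Let $d\ge1$, set
\begin{align}\label{eq_q_gamma}
 q=\frac1N\sqrt{\frac{d+4}3},\qquad \gamma=\frac{d+4}4\left(\frac{2q}3\right)^d,
\end{align}
and assume $q\le1$. If $\mu_1,\mu_2\in\mathcal M^d(q)$ have at most $M$ nodes each, then
\begin{align*}
 W_1(\mu_1,\mu_2)\le\left(\sqrt6\,q+\frac1{\sqrt8}\right)\sqrt{M\gamma}\;\|\hat\mu_1-\hat\mu_2\|_2\le3\sqrt{M\gamma}\;\|\hat\mu_1-\hat\mu_2\|_2.
\end{align*}
\end{Thm}

\subsection{A packing inequality for the localising function}
Let $\chi$ be the indicator function of $(-\frac12,\frac12)$ and let $\varphi(x)=(1+\cos2\pi x)\chi(x)$ be the Hann window. Both are even probability densities. We put
\begin{align*}
 h=\varphi*\chi,\qquad g=\tfrac23\,\varphi*\varphi,\qquad r=h-g.
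\end{align*}
These functions are continuous, even and vanish outside $(-1,1)$, and $g,h\ge0$.

\begin{Lem}\label{Lem_uni}
We have $g(0)=1$, $r(0)=0$, and $r(x)\ge\frac13x^2h(x)$ for all $x\in\R$.
\end{Lem}
\begin{proof}
It suffices to consider $0\le x\le1$. Integration over $[x-\frac12,\frac12]$ gives
\begin{align*}
 h(x)=1-x+\frac{\sin2\pi x}{2\pi},\qquad g(x)=(1-x)\,\frac{2+\cos2\pi x}3+\frac{\sin2\pi x}{2\pi},
\end{align*}
so that $r(x)=\frac23(1-x)\sin^2\pi x$. For $x\le y\le1$, concavity of the sine yields $0\le x\sin\pi y\le y\sin\pi x\le\sin\pi x$. Therefore,
\[
 x^2h(x)=2\int_x^1(x\sin\pi y)^2\,dy\le2(1-x)\sin^2\pi x=3r(x).\qedhere
\]
\end{proof}

With $q\le1$ and $\gamma$ from \eqref{eq_q_gamma}, the localising function on $\R^d$ and its periodisation are
\begin{align}\label{eq_psi}
 \psi(x)=\prod_{i=1}^dg(x_i)+\frac12\sum_{j=1}^dr(x_j)\prod_{i\ne j}g(x_i),\qquad
 p(x)=\sum_{\ell\in\Z^d}\psi\left(\frac{x+\ell}q\right).
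\end{align}
By Lemma~\ref{Lem_uni}, the function $p$ is continuous, even and nonnegative, with $p(0)=1$ and $p(x)=0$ for $\|x\|_{\T^d}\ge q$. Part (i) of the next lemma is the usual minorant property, cf.\,\cite[Lemma 2.1]{KMPO}, and part (ii) is the packing inequality.

\begin{Lem}\label{Lem_p}
The function $p$ has the following properties.
\begin{itemize}
 \item[(i)] Its Fourier coefficients are absolutely summable, with $\hat p(k)\le\gamma$ for $k\in\mathcal B$ and $\hat p(k)\le0$ for $k\notin\mathcal B$.
 \item[(ii)] For every $q$-separated set $Y\subset\T^d$ and every $s\in\T^d$,
 \begin{align*}
  \sum_{t\in Y}p(s-t)\left(1+\frac{\|s-t\|_{\T^d}^2}{6q^2}\right)\le1.
 \end{align*}
\end{itemize}
\end{Lem}
\begin{proof}
(i) The window $\varphi$ is continuously differentiable with weak second derivative $4\pi^2(\chi-\varphi)$. Hence $\hat\chi(v)=(1-v^2)\hat\varphi(v)$, and $\hat g=\frac23\hat\varphi^2$ gives $\hat r(v)=\frac12(1-3v^2)\hat g(v)$. Inserting this into \eqref{eq_psi}, we find
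\begin{align*}
 \hat p(k)=q^d\hat\psi(qk)=q^d\,\frac{d+4-3q^2\|k\|_2^2}4\prod_{i=1}^d\hat g(qk_i)
 =\gamma\left(1-\frac{\|k\|_2^2}{N^2}\right)\prod_{i=1}^d\hat\varphi(qk_i)^2.
\end{align*}
The two bounds follow as $\hat\varphi$ is real and $|\hat\varphi|\le1$. Since $|\hat\chi|\le1$, we also have $\hat\varphi(v)=O(v^{-2})$, so $|\hat p(k)|$ is at most a constant times $\prod_i(1+k_i^2)^{-1}$.

(ii) Let $G(x)=\prod_ig(x_i)$ and $H(x)=\prod_ih(x_i)$. All terms in the expansion of $H=\prod_i(g+r)(x_i)$ are nonnegative, and those with at most one factor $r$ add up to $2\psi-G$. Thus $\psi\le\frac12(G+H)\le H$. If $|x_j|=\|x\|_\infty$, then $g\le h$ and Lemma~\ref{Lem_uni} show
\begin{align}\label{eq_gap}
 H(x)-\psi(x)\ge\frac{H(x)-G(x)}2\ge\frac{r(x_j)}2\prod_{i\ne j}h(x_i)\ge\frac{\|x\|_\infty^2}6H(x)\ge\frac{\|x\|_\infty^2}6\psi(x).
\end{align}
Now consider the points $z=(s-t+\ell)/q$ for $t\in Y$ and $\ell\in\Z^d$. As $\|z\|_\infty\ge\|s-t\|_{\T^d}/q$, the sum in (ii) is at most $\sum_zH(z)$ by \eqref{eq_gap}. These points are at least $1$ apart in the maximum norm, so the cubes $z+(-\frac12,\frac12)^d$ are disjoint. Because $H(z)$ is the integral of the probability density $\prod_i\varphi(y_i)$ over the cube around $z$, we conclude $\sum_zH(z)\le1$.
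\end{proof}

\subsection{Global results}
\begin{proof}[Proof of Theorem~\ref{Thm_main}]
Write $\mu_1=\sum_{s\in Y_1}a_s\delta_s$ and $\mu_2=\sum_{t\in Y_2}b_t\delta_t$. Below, $s$ runs through $Y_1$ and $t$ through $Y_2$; the two sets may intersect. Set
\begin{align*}
 p_{st}=p(s-t)\ge0,\qquad\alpha_s=1-\sum_tp_{st},\qquad\beta_t=1-\sum_sp_{st}.
\end{align*}
Lemma~\ref{Lem_p}\,(ii), applied to $Y_2$ and to $Y_1$, gives
\begin{align}\label{eq_plan}
 \alpha_s\ge\frac1{6q^2}\sum_tp_{st}\|s-t\|_{\T^d}^2\ge0\qquad\text{and}\qquad\beta_t\ge0.
\end{align}
So $(p_{st})$ is a partial transport plan between $Y_1$ and $Y_2$, which leaves the fractions $\alpha_s$ and $\beta_t$ unassigned.

Let $E=\sum_{k\in\Z^d}\hat p(k)|\hat\mu_1(k)-\hat\mu_2(k)|^2$. Lemma~\ref{Lem_p}\,(i) shows $E\le\gamma\|\hat\mu_1-\hat\mu_2\|_2^2$. We expand the square and sum the Fourier series of $p$. Since $p(0)=1$ and $p$ vanishes on differences of distinct nodes of the same measure, this yields
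\begin{align}
 E&=\sum_s|a_s|^2+\sum_t|b_t|^2-2\operatorname{Re}\sum_{s,t}p_{st}a_s\overline{b_t}\nonumber\\
  &=\sum_{s,t}p_{st}|a_s-b_t|^2+\sum_s\alpha_s|a_s|^2+\sum_t\beta_t|b_t|^2.\label{eq_energy}
\end{align}

Now let $\Lip(f)\le1$. The values of $f$ lie in an interval of length $\frac12$ and $\mu_1-\mu_2$ has mass zero, so we may subtract a constant and assume $|f|\le\frac14$. By the definition of $\alpha_s$ and $\beta_t$,
\begin{align*}
 \int_{\T^d}f\,d(\mu_1-\mu_2)&=\sum_{s,t}p_{st}a_s\big(f(s)-f(t)\big)\\
 &\quad+\Big[\sum_{s,t}p_{st}(a_s-b_t)f(t)+\sum_s\alpha_sa_sf(s)-\sum_t\beta_tb_tf(t)\Big].
\end{align*}
We apply the Cauchy--Schwarz inequality to both lines. By \eqref{eq_plan} and \eqref{eq_energy}, the modulus of the first sum is at most
\begin{align*}
 \Big(\sum_{s,t}p_{st}\Big)^{1/2}\Big(\sum_s|a_s|^2\sum_tp_{st}\|s-t\|_{\T^d}^2\Big)^{1/2}\le\sqrt M\,\sqrt{6q^2E}.
\end{align*}
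The nonnegative weights $p_{st}$, $\alpha_s$, $\beta_t$ add up to at most $|Y_1|+|Y_2|\le2M$, so by \eqref{eq_energy} the modulus of the bracket is at most $\frac14\sqrt{2M}\sqrt E$. Adding the two bounds and using $E\le\gamma\|\hat\mu_1-\hat\mu_2\|_2^2$ proves the theorem.
\end{proof}

It remains to compare the constants.

\begin{proof}[Proof of Theorem~\ref{Thm_HK}]
Let $q,\gamma$ be as in \eqref{eq_q_gamma}. Since $d\ge2$, we have $q\le\sqrt d/N$, so $\mu_1,\mu_2\in\mathcal M^d(q)$. Bernoulli's inequality gives
\begin{align*}
 \left(\frac{\sqrt d}{Nq}\right)^d=\left(1+\frac{2(d-2)}{d+4}\right)^{d/2}\ge1+\frac{d(d-2)}{d+4}\ge\frac{d+4}6,
 \qquad\text{hence}\qquad\gamma\le\left(\frac23\right)^{d-1}\frac{d^{d/2}}{N^d}.
\end{align*}
Thus $3\sqrt{M\gamma}\le L$, and Theorem~\ref{Thm_main} gives the estimate with constant $L$ whenever $q\le1$. Moreover, $M\le(N/(2\sqrt d))^d$ implies
\begin{align*}
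 L\le\left(1+\frac3{\sqrt2}\right)\sqrt{\frac{9}{2\cdot3^d}}\le\frac1{\sqrt2}+\frac32<2.3.
\end{align*}
If $N\ge2\sqrt d$, then $q\le1$, and each measure has at most $(N/(2\sqrt d))^d$ nodes because the open cubes of side $2\sqrt d/N$ around them are disjoint. This proves the theorem in that case.

If $N<2\sqrt d$, the separation forces $\mu_1=\delta_s$ and $\mu_2=\delta_t$. For a suitable coordinate vector $k\in\mathcal B$,
\begin{align*}
 W_1(\mu_1,\mu_2)\le\|s-t\|_{\T^d}\le2\sin\big(\pi\|s-t\|_{\T^d}\big)=|\hat\mu_1(k)-\hat\mu_2(k)|,
\end{align*}
so the estimate holds with constant $1<2.3$. This also gives the constant $L$ in the remaining case $q>1$, where $N^2<\frac{d+4}3$ implies $(\frac23)^dd^{d/2}N^{-d}>(1+\frac4d)^{-d/2}>\e^{-2}$ and thus $L>5/\e>1$.
\end{proof}

\begin{Rem}
We compare the argument and its outcome with \cite{HK21}.
\begin{itemize}
 \item[(i)] Both proofs use the Hann window and the minorant property. The piecewise decay estimates \cite[Lemmas 3.11 and 3.15]{HK21} are replaced by the single inequality of Lemma~\ref{Lem_uni} and its consequence \eqref{eq_gap}. We need neither the decomposition into paired and isolated nodes, nor the $2\times2$ eigendecompositions, nor the auxiliary Wasserstein bounds \cite[Lemmas 3.17 and 3.19]{HK21}, nor the redistribution of mass between the two kinds of nodes.
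 \item[(ii)] Pairing asks for a separation of twice the radius of the localising function, so that every node has at most one neighbour. The packing inequality allows several neighbours and saves this factor. Together with the narrower window,\footnote{Up to a positive factor, $\psi(\cdot/q)$ is the function of \cite[Lemma 3.15]{HK21} with $Nq=\sqrt{(d+4)/3}$. That lemma states that the maximum is at the origin only if $Nq\ge\sqrt d$, whereas $\psi\le H\le1=\psi(0)$ shows that this condition is not necessary for $d\ge3$. The proof of \cite[Thm.\,3.18]{HK21} uses only its sufficiency.} the required separation drops by the factor $2\sqrt{3d/(d+4)}$, which is $2$ for $d=2$ and tends to $2\sqrt3$. The ratio $3\sqrt{M\gamma}/L$ decays exponentially in $d$.
 \item[(iii)] The usual aliasing example limits further gains in the separation. For even $n>2N/\sqrt d$, put the weights $n^{-d}(1\pm\frac12(-1)^{j_1+\dots+j_d})$ on the nodes $j/n$, $j\in\{0,\dots,n-1\}^d$. The moments of these two measures in $\mathcal M^d(1/n)$ differ only if $k_i\equiv n/2\pmod n$ for all $i$, and then $\|k\|_2\ge n\sqrt d/2>N$. As $N\to\infty$, the separation in Theorem~\ref{Thm_main} is therefore optimal up to the factor $\frac2{\sqrt3}\sqrt{1+4/d}$.\footnote{For $d=1$, the barrier $2/(N+1)$ quoted in \cite[Rem.\,3.3]{HK21} refers in \cite{Diederichs} to $N$ samples. For our $2N+1$ samples it reads $1/(N+1)$, which is consistent with $q=\sqrt{5/3}/N$.}
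\end{itemize}
\end{Rem}

\section{Conclusion}
The global Lipschitz property of sparse super resolution follows from one localising function used in two ways. Its Fourier coefficients single out the known moments, and its values supply a partial transport plan between the nodes. This removes the local analysis of node pairs from the proof and gives the theorem of Hockmann and Kunis with a weaker separation condition and a smaller constant.

\end{document}
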